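\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{The price of accuracy-oblivious updates in fully dynamic $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pellizzoni, Pietracaprina and Pucci showed that, in metrics of doubling dimension $D$ and aspect ratio $\Delta$, fully dynamic $(2+\epsilon)$-approximate $k$-center admits $2^{O(D)}\log\Delta$ update time even when $\epsilon$ is revealed only at query time. We study how far this result can be improved when the metric is accessed through a distance oracle. First, for query times of the form that they achieve, the exponential dependence of the update time on $D$ is necessary, even if $k=D$ is fixed in advance. Second, in general metrics with at most $n$ live points and $\log n\le k\le n^{o(1)}$, the best update time independent of $\epsilon$ is $2^{\Theta(\sqrt{\log k\log n})}$, provided that queries take $\poly(k,1/\epsilon,\log n,\log\Delta)$ time. The upper bound is attained by a randomized algorithm with ratio exactly $2$, in expected time against an oblivious adversary. Thus, in this range of $k$, ratio $2$ can be maintained in subpolynomial time, but not in $\poly(k,\log n,\log\Delta)$ time. Third, if $\epsilon\le 1/10$ is known in advance and $k\ge4\log(1/\epsilon)$, queries of the same polynomial cost require $\Omega(k/(\epsilon\log^2(1/\epsilon)))$ update time. This improves the known $\Omega(k)$ lower bound and matches the algorithm of Bateni et al.\ up to polylogarithmic factors. The lower bounds are unconditional and amortized, and they hold for Monte Carlo algorithms that know the sequence of operations in advance.
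\end{abstract}

\section{Introduction}
In the \emph{$k$-center} problem, one must choose $k$ centers from a set of points in a metric space so that the largest distance between a point and its nearest center is as small as possible. The static problem has a clean answer: a greedy algorithm has approximation ratio $2$, and no polynomial-time algorithm does better unless P${}={}$NP \cite{Gonzalez85}. In the \emph{fully dynamic} setting, where points are inserted and deleted, the fast algorithms known come close to this ratio without reaching it. They guarantee $2+\epsilon$, and their running times grow as $\epsilon$ shrinks.

Most of these algorithms need $\epsilon$ before the first update, because they keep a separate structure for each of many finely spaced guesses of the optimal radius. An exception is the augmented cover tree of Pellizzoni, Pietracaprina and Pucci \cite{PPP23}. Its updates never refer to $\epsilon$, and each query may ask for a different accuracy. We call such an algorithm \emph{accuracy-oblivious}. Its update time, however, is exponential in the doubling dimension $D$ of the metric.

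It is natural to hope that this exponential factor comes only from the use of cover trees. Indeed, when $k$ and $\epsilon$ are both fixed, no assumption on $D$ is needed \cite{Bateni23}. Can one have, for a fixed $k$, accuracy-oblivious updates that are fast in every metric? Can one even dispense with $\epsilon$, as in the static setting? In this paper we show that neither is possible in $\poly(k,\log n)$ time per operation, and we determine the required time up to a constant factor in the exponent.

\subsection{Related work}
Let $n$ bound the number of points present at any time, and let $\Delta$ be the aspect ratio of the metric. Chan, Guerquin and Sozio \cite{Chan18} obtained ratio $2+\epsilon$ in general metrics with $O(k^2\epsilon^{-1}\log\Delta)$ expected amortized update time against an oblivious adversary. Bateni et al.\ \cite{Bateni23} achieved $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$. Both algorithms follow Hochbaum and Shmoys \cite{HS86} in reducing the problem to maximal independent sets of threshold graphs, one for each guess of the radius. Later work achieves $\tilde O(k)$ update time together with constant recourse, at the price of a larger constant ratio \cite{BCFLP25,GS26}.

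For doubling metrics, Goranci et al.\ \cite{Goranci21} gave a structure that is built for one value of $\epsilon$ and serves every $k$. The structure of \cite{PPP23}, which is based on cover trees \cite{BKL06}, serves every $k$ and every $\epsilon$. Its updates take $2^{O(D)}\log\Delta$ time and, for $\epsilon\le1/2$, its queries take $k(1/\epsilon)^{O(D)}\log\Delta$ time.

The closest lower bound is due to Bateni et al.\ \cite{Bateni23}. They show that any bounded ratio requires $\Omega(nk)$ distance evaluations in the static setting, and hence $\Omega(k)$ per update. To our knowledge, no stronger bound was known against an oblivious adversary. A static argument cannot give one, since $O(nk)$ evaluations suffice for ratio $2$. The other lower bounds of \cite{Bateni23} need an adversary that chooses the metric adaptively, while those of \cite{GHM26} for sliding windows concern space.

\subsection{Our contributions}
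We work in the model where distances are obtained from an oracle. Define
\begin{equation}\label{eq:phi}
\Phi(n,k)=\min_{\lambda\in\{1,2,\ldots\}}\; n^{1/\lambda}\binom{k+\lambda}{\lambda}.
\end{equation}
For $\log n\le k\le n$, this quantity is $2^{\Theta(\sqrt{\log k\log n})}$. We say that queries are \emph{fast} if they take $\poly(k,1/\epsilon,\log n,\log\Delta)$ time. We prove the following results.
\begin{enumerate}
\item
An accuracy-oblivious algorithm whose query time is $(1/\epsilon)^{O(D)}\cdot\poly(k,\log n,\log\Delta)$ cannot have update time $2^{o(D)}\poly(k,\log n,\log\Delta)$, even if $k=D$ is fixed in advance (Theorem~\ref{thm:doubling}). So the dependence on $D$ of the update time in \cite{PPP23} is optimal up to the constant in the exponent.
\item
In general metrics, for $20\le k\le n^{o(1)}$, an accuracy-oblivious algorithm with fast queries needs update time $\Phi(n,k)^{\Omega(1)}$. For $20\le k\le n^{1/6}-1$, an algorithm with ratio $2$ needs $\Phi(n,k)^{\Omega(1)}$ time per operation (Theorem~\ref{thm:general}).
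\item
Given $k$ and $n$, ratio exactly $2$ can be maintained in every metric with $O(k)$ query time and $O(k\,\Phi(n,k)\log^2 n)=\Phi(n,k)^{O(1)}$ expected update time against an oblivious adversary (Theorem~\ref{thm:upper}). We know of no earlier algorithm for general metrics with ratio $2$ and update time sublinear in $n$. For $(\log n)^{\omega(1)}\le k\le n^{o(1)}$, our bounds place the optimal time per operation for ratio $2$ between
\[
2^{(1-o(1))\sqrt{\log k\log n}}\quad\mbox{and}\quad 2^{(\sqrt2+o(1))\sqrt{\log k\log n}}.
\]
\item
If $\epsilon\le1/10$ is fixed in advance and $k\ge4\log(1/\epsilon)$, an algorithm for general metrics with fast queries needs update time $\Omega(k/(\epsilon\log^2(1/\epsilon)))$ (Theorem~\ref{thm:tuned}). Hence the bound of \cite{Bateni23} is optimal jointly in $k$ and $\epsilon$, up to polylogarithmic factors.
\end{enumerate}

The lower bounds allow the algorithm to know the whole sequence of operations in advance. In particular, they apply to the model with lifetimes of \cite{MPPP26}.

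The main new ingredient is a metric in which the set of safe centers changes exponentially many times as the radius varies, although $k$ clusters always suffice. We combine it with two known devices: nested epochs of geometrically decreasing length, as in the chronogram method \cite{FS89}, and an exceptional point hidden among randomly filled buckets, as in the static bound of \cite{Bateni23}. Our algorithm combines the greedy traversal of \cite{Gonzalez85} with the random-order sparsification used for dynamic maximal independent sets \cite{BDHSS19,Bateni23}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hard} builds the hard instances, and Section~\ref{sec:lower} derives the lower bounds from them. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:concl} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$, and $[N]=\{1,\ldots,N\}$.

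\subsection{Fully dynamic $k$-center}
Let $(U,\dist)$ be a finite metric space. Its \emph{aspect ratio} $\Delta$ is the largest distance divided by the smallest positive one. For $C\subseteq S\subseteq U$, write $\dist(p,C)=\min_{c\in C}\dist(p,c)$, with $\dist(p,\emptyset)=\infty$. The \emph{radius} of $C$ is $r_C(S)=\max_{p\in S}\dist(p,C)$, and $r^*_k(S)$ is the least radius of a set $C\subseteq S$ with $|C|\le k$.

An \emph{input} consists of a metric space and a sequence of insertions, deletions and queries, both fixed before the execution. The set $S$ of \emph{live} points is initially empty and never has more than $n$ elements. The algorithm sees only identifiers of points, and it learns a distance by \emph{evaluating} it through an oracle. For $\epsilon\ge0$, the algorithm is \emph{$(2+\epsilon)$-approximate} if, on every input, each query returns with probability at least $2/3$ a set $C\subseteq S$ with $|C|\le k$ and $r_C(S)\le(2+\epsilon)r_k^*(S)$.

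\begin{definition}
An algorithm has \emph{update cost} $t_u$ and \emph{query cost} $t_q$ on a class of inputs if, on every input of the class with $A$ updates and $Q$ queries, it makes at most $At_u+Qt_q$ evaluations in expectation. It is \emph{accuracy-oblivious} if $\epsilon>0$ is specified only in the queries and $t_u$ does not depend on $\epsilon$.
\end{definition}

In the lower bounds, the algorithm may know $k$, $\epsilon$ and the sequence of operations from the start. It may evaluate any pair of points of $U$, live or not, and all other computation is free.

\subsection{Doubling dimension}
A metric has \emph{doubling dimension} at most $D$ if each of its balls can be covered by at most $2^D$ balls of half the radius, centered at points of the space.

Our instances have the following form. The points of $U$ are numbered from $1$ to $|U|$ and partitioned into \emph{types}. Points of the same type with numbers $i$ and $j$ are at distance $|i-j|/(2|U|)$. The distance between points of different types depends only on the unordered pair of types, and lies in $[1,3/2]\cup[2,3]$. Distances in $[1,3/2]$ are called \emph{short}.

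\begin{lemma}\label{lem:types}
Suppose that there are at most $t$ types, with $t\ge4$. Suppose also that $\dist(p,q)\le\dist(p,o)+\dist(o,q)$ whenever $p,o,q$ have three different types and both distances on the right are short. Then $\dist$ is a metric with doubling dimension at most $\log t$ and aspect ratio at most $6|U|$.
\end{lemma}
\begin{proof}
Each type is a subset of a line and has diameter less than $1/2$. A triangle with exactly two points of one type has two equal sides of length at least $1$, and a third side shorter than $1/2$. In a triangle with three types, two sides that are not both short sum to at least $3$. Hence the triangle inequality always holds, and the bound on the aspect ratio is immediate.

A ball of radius $r<1$ lies within one type, and so within an interval of length $2r$. Four balls of radius $r/2$ cover it. A ball of radius $r\ge1$ is covered by one ball of radius $r/2$ per type. \qed
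\end{proof}

\section{Hard instances}\label{sec:hard}
The construction depends on positive integers $b,g,h,k,\mu$. We set
\[
N=(bg)^h,\qquad L=gh,\qquad M=\mu N^{L+1},\qquad \rho(t)=2+\frac{t}{N+1},
\]
and we require
\begin{equation}\label{eq:params}
bg\ge2,\qquad k\ge(b+2)h+4,\qquad \mu\ge kN.
\end{equation}
Note that $\rho(t)\in[2,3]$ for $0\le t\le N+1$. On a first reading one may take $b=2$ and $g=1$, which already gives the result for doubling metrics.

The idea is as follows. Points sit at the nodes of a tree with $N$ leaves, and deeper points are replaced more often. Before each query, $k$ new points select a leaf $s$ and force the algorithm to choose one center from each of $k$ clusters. Each node on the path to $s$ holds the oldest points of one cluster. If the algorithm serves such a cluster from a younger point, it has had no time to check that this point covers all the old ones. So it must take its centers along the path. But then the youngest points, which sit at an extra node, must be served from $s$, and the algorithm cannot afford to check them against all $N$ leaves.

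\subsection{The skeleton}
Take the complete ordered tree of arity $bg$ and depth $h$. Identify its leaves with $1,\ldots,N$ from left to right, and let $\last(v)$ be the rightmost leaf in the subtree of $v$. The root has \emph{level} $0$ and no color. Suppose that $v$ has depth $i\ge1$ and is child number $tb+c$ of its parent, where $0\le t<g$ and $c\in[b]$. Then $v$ has \emph{color} $(i,c)$ and level
\[
\lev(v)=(i-1)g+t+1.
\]
Deeper nodes have larger levels, and the levels of siblings of one color increase from left to right. We add a node $\zeta$ outside the tree, with depth $h+1$ and level $L+1$. Let $\Lambda_i$ be the set of levels of the nodes of depth $i$, so that $1\le|\Lambda_i|\le g$.

Two tree nodes are \emph{close} if they have the same color, or if one of them has the same depth as the parent of the other and lies strictly to the left of that parent. For tree nodes $v,w$, define
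\[
\delta(v,w)=
\begin{cases}
2 & \mbox{if $v=w$ or $v,w$ are close,}\\
\rho\bigl(1+\min\{\last(v),\last(w)\}\bigr) & \mbox{otherwise.}
\end{cases}
\]
Extend $\delta$ symmetrically by setting $\delta(\zeta,\zeta)=2$, $\delta(\zeta,s)=\rho(s)$ for each leaf $s$, and $\delta(\zeta,v)=3$ for each internal node $v$.

Fix a leaf $s$, and let $v_0,v_1,\ldots,v_h=s$ be the \emph{path nodes} from the root to $s$. Any other tree node of depth $i$ is called \emph{left} or \emph{right}, according to its position relative to $v_i$. A tree node $v$ is left if and only if $\last(v)<s$. We partition all the nodes into the following $(b+1)h+1$ \emph{parts of $s$}.
\begin{itemize}
\item For $0\le i<h$, the part $B_i$ consists of $v_i$, the left nodes of depth $i+1$, and the nodes that have the color of $v_{i+1}$ and a right parent.
\item The part $B_h$ is $\{s,\zeta\}$.
\item For each of the $bh$ colors, a \emph{spare part} consists of the remaining nodes of that color. All of these nodes are right. A spare part may be empty.
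\end{itemize}

\begin{lemma}\label{lem:parts}
For every leaf $s$, the following hold.
\begin{enumerate}
\item If $v,w$ lie in the same part, then $\delta(v,w)\le\rho(s)$.
\item If $w\ne v_i$ is a path node or lies in a spare part, and $\lev(w)\le\lev(v_i)$, then $\delta(v_i,w)\ge\rho(s+1)$.
\item If $w\ne s$ is a path node or lies in a spare part, then $\delta(\zeta,w)\ge\rho(s+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is immediate for $B_h$ and for the spare parts. Let $v,w$ be distinct nodes of $B_i$, with $i<h$. If one of them is left, then $\delta(v,w)\le\rho(s)$. If both are right, they have the same color. Otherwise, one is $v_i$ and the parent of the other lies to the right of $v_i$, so they are close.

For the second claim, neither node is left, so it suffices to show that they are not close. The depth of $w$ is at most $i$, so $v_i$ does not have the depth of a parent of $w$. Also, $w$ does not lie to the left of the parent of $v_i$, since $w$ is not left. Finally, suppose that $w$ has the color of $v_i$. Then $w$ is a right node outside $B_{i-1}$, so its parent is $v_{i-1}$. Thus $w$ is a sibling of $v_i$ of the same color and further to the right, which contradicts $\lev(w)\le\lev(v_i)$.

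In the third claim, $w$ is either an internal node or a leaf larger than $s$. \qed
\end{proof}

\subsection{The reference instance}
The space $U$ consists of \emph{bulk points} and \emph{probes}.

For each $0\le\ell\le L+1$ and each string $\sigma=\sigma_1\cdots\sigma_\ell\in[N]^\ell$, there is a \emph{batch} $X_\sigma$ of $M/N^\ell$ bulk points, split evenly among the nodes of level $\ell$. This is possible because the number of such nodes divides $N$, and equals $1$ for $\ell=L+1$. Each point of $X_\sigma$ has level $\ell$ and carries the \emph{tag} $(\ell,\sigma_\ell)$, where the $0$-th symbol of any string is taken to be $1$. Each bulk point also receives an independent, uniformly random \emph{bucket} in $[N]$. Its type consists of its node, its tag and its bucket.

For each $\tau\in[N]^{L+1}$ and each leaf $s$, there is a set $Y_{\tau,s}$ of $k$ probes, which are said to \emph{have leaf $s$}. The set contains one \emph{hub} for each part of $s$. Its other elements, at least $h+3$ by \eqref{eq:params}, are \emph{dummies}. The probes of $Y_{\tau,s}$ have indices $1,\ldots,k$, and the index of the hub of a given part does not depend on $\tau$. They carry tags as follows.
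\begin{itemize}
\item The hub of $B_i$ carries $(\ell,\tau_\ell)$ for each $\ell\in\{\lev(v_i)\}\cup\Lambda_{i+1}$.
\item The hub of the spare part of color $(i,c)$ carries $(\ell,\tau_\ell)$ for each $\ell\in\Lambda_i$.
\item Dummies carry no tags.
\end{itemize}
The type of a probe consists of its leaf, its index and its tags, of which there are at most $g+1$. A hub is \emph{attached} to a bulk point $p$ if its part contains the node of $p$ and it carries the tag of $p$.

The \emph{reference metric} is defined on points of different types by three rules.
\begin{description}
\item[(A1)] Bulk points at nodes $v$ and $w$ are at distance $\delta(v,w)$.
\item[(A2)] A hub with leaf $s$ is at distance $\rho(s)/2$ from the bulk points attached to it. All other distances between a probe and a bulk point are $3$.
\item[(A3)] Probes with the same leaf $s$ and different indices are at distance $\rho(s+\frac12)$. All other pairs of probes are at distance $2$.
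\end{description}

The sequence of operations is the \emph{epoch} of the empty string, where the epoch of a string $\sigma$ is defined recursively:
\begin{enumerate}
\item Insert $X_\sigma$.
\item If $|\sigma|\le L$, run the epochs of $\sigma1,\ldots,\sigma N$. Otherwise, for $s=1,\ldots,N$, insert $Y_{\sigma,s}$, issue a query, and delete $Y_{\sigma,s}$.
\item Delete $X_\sigma$.
\end{enumerate}
At query $(\tau,s)$, the live points are those of $Y_{\tau,s}$ and of the batches indexed by prefixes of $\tau$. Every live bulk point of level $\ell$ carries the tag $(\ell,\tau_\ell)$. It is therefore attached to exactly one live hub, namely that of the part containing its node.

There are $M$ bulk points of each level, and $kN^{L+2}\le M$ probes. Hence $|U|\le(L+3)M$, and the sequence has at most $2(L+3)M$ updates and exactly $MN/\mu$ queries. At most $k+\sum_{\ell=0}^{L+1}M/N^\ell\le2M$ points are live at any time.

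\subsection{Perturbing the reference instance}
Choose a query $(\tau,s)$ uniformly at random, and let $v_0,\ldots,v_h$ be the path to $s$. Among the points live at this query, choose $h+3$ \emph{needles} uniformly at random: a point $x_i$ at node $v_i$ for each $0\le i\le h$, and two distinct points $z,m$ at node $\zeta$. These choices are independent of the buckets. The \emph{perturbed metric} differs from the reference metric as follows.
\begin{description}
\item[(B1)] Each needle gets a type of its own, and is at distance $2$ from the other points of its former type.
\item[(B2)] Each $x_i$ is at distance $3$ from every point that carries a tag $(\ell,\tau_\ell)$ with $\ell>\lev(v_i)$.
\item[(B3)] The point $z$ is at distance $3$ from every bulk point at node $s$ and from every probe with leaf $s$.
\item[(B4)] The point $m$ is at distance $\rho(s+\frac12)/2$ from every dummy with leaf $s$, and at distance $3$ from every hub with leaf $s$.
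\end{description}
Whenever two rules apply to a pair, they assign the same value. The sequence of operations is unchanged. The purpose of $m$ is to merge the dummies into one cluster, which frees enough centers for the other needles.

\begin{lemma}\label{lem:metric}
For every outcome of the random choices, the reference and perturbed metrics are metrics. Both have doubling dimension at most $(g+2)\log N+\log k+1$ and aspect ratio at most $6(L+3)M$.
\end{lemma}
\begin{proof}
In both cases the distances have the form required by Lemma~\ref{lem:types}. There are at most $2N$ nodes, so the number of types is at most $2N^3+kN^{g+2}+h+3\le2kN^{g+2}$. Let $p,o,q$ have different types, with $\dist(p,o)$ and $\dist(o,q)$ short. A dummy is at short distance from at most one point, so $o$ is a bulk point or a hub.

Suppose that $o$ is a bulk point. Then $p$ and $q$ are probes, and there is nothing to prove if $\dist(p,q)=2$. Otherwise, they have the same leaf and different indices. They are not both hubs, since the parts of a leaf are disjoint. So one of them is a dummy, the metric is the perturbed one, $o=m$, and their leaf is $s$. By (B4), both are dummies, and the triangle inequality holds with equality.

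Suppose that $o$ is a hub with leaf $s'$. Then $p$ and $q$ are bulk points attached to $o$. By Lemma~\ref{lem:parts}, their reference distance is at most $\rho(s')=\dist(p,o)+\dist(o,q)$. Rule (B1) preserves this bound, and (B4) does not concern the pair $p,q$. If (B2) applied to the pair, say with $p=x_i$, then it would also apply to $x_i$ and $o$, because $o$ carries the tag of $q$. If (B3) applied to the pair, say with $p=z$, then the part of $o$ would contain both $\zeta$ and $s$. This gives $s'=s$, so (B3) would also apply to $z$ and $o$. In either case $\dist(p,o)$ would be $3$, which is not short. \qed
\end{proof}

The next lemma shows that a correct algorithm must tell the two metrics apart.

\begin{lemma}\label{lem:conflict}
Let $0\le\epsilon\le1/(5N)$. No set is a $(2+\epsilon)$-approximate answer to query $(\tau,s)$ in both the reference and the perturbed metric.
\end{lemma}
\begin{proof}
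In the reference metric, $Y_{\tau,s}$ is a solution of radius $\rho(s)/2$. In the perturbed metric, the live hubs and the needles form a set of $(b+2)h+4\le k$ centers. Its radius is at most $\rho(s+\frac12)/2$, because $m$ covers the dummies and the hubs cover the bulk points other than the needles. Since $N\ge2$, for $0\le t\le N+1$ we have
\[
(2+\epsilon)\frac{\rho(t)}2\le\rho(t)+\frac{3}{10N}<\rho(t+\tfrac12).
\]
So a set $C$ that is a valid answer in both metrics has radius less than $\rho(s+\frac12)$ in the reference metric, and less than $\rho(s+1)$ in the perturbed one.

In the reference metric, the live points at distance less than $\rho(s+\frac12)$ from a probe $y\in Y_{\tau,s}$ are $y$ itself and the live bulk points attached to $y$. These $k$ sets are disjoint, so $C$ consists of exactly one point from each. In other words, $C$ consists of the live dummies and of one center per part, which is either the hub of the part or a bulk point at one of its nodes. Let $c_i$ be the center for $B_i$. We now exhibit a needle whose perturbed distance from $C$ is at least $\rho(s+1)$. Note that the perturbation decreases no distance involving $z$ or an $x_i$.

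\emph{Case 1: some $c_i$ is not a bulk point at $v_i$.} Take the least such $i$. Then $C$ contains no point at $v_i$, and in particular $x_i\notin C$. The hub of $B_i$ carries a tag $(\ell,\tau_\ell)$ with $\ell\in\Lambda_{i+1}$, so it is at distance $3$ from $x_i$ by (B2). The other live probes are at distance $3$ from $x_i$ by (A2). Live bulk points of level greater than $\lev(v_i)$ are at distance $3$ from $x_i$ by (B2).

It remains to consider a bulk center at a node $w$ with $\lev(w)\le\lev(v_i)$. This center is not $c_j$ for any $j\ge i$, since such a $c_j$, if it is a bulk point, has depth greater than $i$. So $w$ lies in a spare part or, by the choice of $i$, equals $v_j$ for some $j<i$. By the second claim of Lemma~\ref{lem:parts}, this center is at distance at least $\rho(s+1)$ from $x_i$.

\emph{Case 2: every $c_i$ is a bulk point at $v_i$.} Then $z\notin C$. By (B3), $z$ is at distance $3$ from $c_h$ and from every live probe. Every other center is at a path node different from $s$ or at a node of a spare part. By the third claim of Lemma~\ref{lem:parts}, it is at distance at least $\rho(s+1)$ from $z$. \qed
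\end{proof}

\section{Lower bounds}\label{sec:lower}
We first show that the perturbation is hard to detect. Run an algorithm on the whole reference instance. Let $T$ be its expected number of evaluations, taken over its coins and the buckets.

\begin{lemma}\label{lem:detect}
The probability that this run evaluates a pair whose distance is changed by the random perturbation is at most $20gT/(MN)$.
\end{lemma}
\begin{proof}
The run is independent of $\tau$, $s$ and the needles. Let $p\in X_\sigma$ be at a tree node $v$ of depth $i$ and level $\ell$. The string $\tau$ extends $\sigma$ with probability $N^{-\ell}$, and, independently, $v_i=v$ with probability $(bg)^{-i}$. Moreover, $X_\sigma$ has at least $MN^{-\ell}(bg)^{-i}$ points at $v$. Hence $\Pr[p=x_i]\le1/M$. The event $p=x_i$ is independent of $\tau_{\ell+1},\ldots,\tau_{L+1}$. Likewise, each of $z$ and $m$ is uniform among the $M$ points at $\zeta$ and is independent of $s$.

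Fix a pair of points. For (B2) to change its distance, one specific member $p$ of the pair (its only bulk point, or its bulk point of smaller level) must be a needle $x_i$. In addition, one of the at most $g+1$ tags of the other member must agree with $\tau$ at a level greater than that of $p$. This has probability at most $(g+1)/(MN)$. For (B3) or (B4) to change the distance, one specific member must be $z$ or $m$, respectively, and $s$ must take one specific value. Each of these events has probability at most $1/(MN)$. Summing over the evaluations, rules (B2)--(B4) contribute at most $(g+3)T/(MN)$.

For (B1), call a bulk point \emph{matched} once it has been evaluated against another point of its type. We claim that the expected number of matched points is at most $8T/N$. In expectation, at most $4T/N$ points take part in $N/2$ or more evaluations. Now consider an evaluation involving a bulk point $p$ that is still unmatched and has taken part in fewer than $N/2$ earlier evaluations. Condition on the coins, on all earlier answers, and on the buckets of all the other points. Each earlier evaluation involving $p$ excludes at most one bucket for $p$, and its bucket is uniform among the remaining ones. So $p$ becomes matched with probability at most $2/N$. Since an evaluation involves two points, this accounts for at most $4T/N$ further matched points in expectation, and the claim follows.

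Rule (B1) changes an evaluated distance only if a needle is matched. A given bulk point is a needle with probability at most $2/M$, so this rule contributes at most $16T/(MN)$. The total is $(g+19)T/(MN)\le20gT/(MN)$. \qed
\end{proof}

We obtain the following tradeoff.

\begin{theorem}\label{thm:main}
Let $b,g,h,k,\mu$ satisfy \eqref{eq:params}, and let $0\le\epsilon\le1/(5N)$. Consider the inputs with at most $2M$ live points, doubling dimension at most $(g+2)\log N+\log k+1$, and aspect ratio at most $6(L+3)M$. On these inputs, every $(2+\epsilon)$-approximate algorithm has
\[
t_u\ge\frac{N}{960\,g^2h}\qquad\mbox{or}\qquad t_q\ge\frac{\mu}{120\,g}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:metric}, all reference and perturbed instances belong to the class. Run the algorithm with the same coins on the reference instance and on its random perturbation. With probability at least $1/3$, both runs answer query $(\tau,s)$ correctly. By Lemma~\ref{lem:conflict}, their answers then differ, so the reference run has evaluated a pair whose distance is changed. Lemma~\ref{lem:detect} gives $T\ge MN/(60g)$. On the other hand,
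\[
T\le2(L+3)M\,t_u+\frac{MN}{\mu}\,t_q .
\]
One of the two terms is at least $MN/(120g)$. The theorem follows, since $L+3\le4gh$. \qed
\end{proof}

\subsection{Doubling metrics}
With a binary tree, the number of leaves is exponential in both $k$ and the doubling dimension. We have:

\begin{theorem}\label{thm:doubling}
Let $D\ge8$ be an integer, $k=D$, $n\ge2^{D^2}$ and $0\le\epsilon\le2^{-D/4-2}$. On inputs with at most $n$ live points, doubling dimension at most $D$ and aspect ratio $O(Dn)$, every $(2+\epsilon)$-approximate algorithm has
\[
t_u=\Omega(2^{D/4}/D)\qquad\mbox{or}\qquad t_q=\Omega(n^{15/16}).
\]
In particular, no accuracy-oblivious algorithm has both update cost $2^{o(D)}\cdot\poly(k,\log n,\log\Delta)$ and query cost $(1/\epsilon)^{O(D)}\poly(k,\log n,\log\Delta)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $b=2$, $g=1$, $h=\lfloor D/4\rfloor-1$ and $\mu=\lfloor n/(2N^{h+1})\rfloor$. Then $4h+4\le k$, $N=2^h=\Theta(2^{D/4})$, $\epsilon\le1/(8N)$ and $2M\le n$. Since $N^{h+1}\le2^{D^2/16}\le n^{1/16}$, we have $\mu\ge\lfloor n^{15/16}/2\rfloor\ge kN$. The doubling dimension is at most $3h+\log D+1\le D$. This proves the first claim.

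For the second claim, take $n=2^{D^3}$ and $\epsilon=2^{-D/4-2}$. The stated costs become $t_u=2^{o(D)}$ and $t_q=2^{O(D^2)}$, which contradicts the first claim for large $D$. \qed
\end{proof}

\noindent
{\bf Remark.} For any constant accuracy fixed in advance, the algorithm of \cite{Bateni23} processes the inputs used in the second claim in $\poly(D)$ time per update. The exponential cost is therefore due to the need to be ready for finer accuracies.

\subsection{General metrics}
Write $V_\lambda=\binom{k+\lambda}{\lambda}$, so that $\Phi=\Phi(n,k)=\min_\lambda n^{1/\lambda}V_\lambda$. We first justify the estimate of $\Phi$ given in the introduction. Let $\log n\le k\le n$ and $\lambda_0=\lceil\sqrt{\log n/\log k}\,\rceil$. Since $\lambda_0=O(\sqrt k)$ and $(1+k/\lambda_0)^{\lambda_0}\le V_{\lambda_0}\le(k+1)^{\lambda_0}$, both $n^{1/\lambda_0}$ and $V_{\lambda_0}$ are $2^{\Theta(\sqrt{\log k\log n})}$. As $n^{1/\lambda}$ decreases and $V_\lambda$ increases with $\lambda$, the same estimate holds for $\Phi$.

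Choosing the tree as large as $n$ and $k$ allow gives the next result.

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ with the following property. Let $k\ge20$, $n\ge(k+1)^6$ and $0\le\epsilon\le1/(5\Phi)$. On inputs with at most $n$ live points and aspect ratio $O(n\log n)$, every $(2+\epsilon)$-approximate algorithm has
\[
t_u=\Omega(\Phi^c)\qquad\mbox{or}\qquad t_q=\Omega(n^{1/3}).
\]
Consequently, every $2$-approximate algorithm has $t_u+t_q=\Omega(\Phi^c)$. If moreover $k=n^{o(1)}$, every accuracy-oblivious algorithm with fast queries has $t_u=\Omega(\Phi^c)$.
\end{theorem}
\begin{proof}
Let $\lambda\ge1$ be the largest integer with $V_\lambda^{2\lambda+4}\le n$, and put $V=V_\lambda$. For $\lambda'\le\lambda$ we have $n^{1/\lambda'}\ge V$, and for $\lambda'\ge\lambda$ we have $V_{\lambda'}\ge V$. So $\Phi\ge V$. By maximality, $n^{1/(\lambda+1)}\le V_{\lambda+1}^4$. Since $V_{\lambda+1}\le(k+1)V\le V^2$, this gives $\Phi\le V^{10}$.

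Let $\kappa=\lfloor k/4\rfloor-1$, so that $\kappa\ge4$ and $k\le6\kappa$. Choose
\[
h=\min\{\kappa,\lambda\},\qquad b=2\lfloor\kappa/h\rfloor,\qquad g=\lfloor\lambda/h\rfloor,\qquad\mu=\lfloor\sqrt n\rfloor .
\]
Then $(b+2)h+4\le4\kappa+4\le k$ and $L\le\lambda\le\log n$. We compare $N$ with $V$. In one direction,
\[
N=(bg)^h\le\binom{b+g}{g}^h\le\binom{bh+gh}{gh}\le V.
\]
In the other direction, let $w=\max\{\kappa,\lambda\}/h$, so that $bg=2\lfloor w\rfloor\ge\max\{2,w\}$. The number $h'=\min\{k,\lambda\}$ lies between $h$ and $6h$, and $k+\lambda\le7wh$. Therefore
\[
V\le\Bigl(\frac{e(k+\lambda)}{h'}\Bigr)^{h'}\le(7ew)^{6h}\le(bg)^{36h}=N^{36}.
\]
Altogether, $\Phi^{1/360}\le N\le\Phi$.

Since $V^6\le n$, we have $\mu\ge V^2\ge kN$. Also, $2M\le\sqrt n\,V^{\lambda+2}\le n$ and $\epsilon\le1/(5N)$. So Theorem~\ref{thm:main} applies. Either $g=1$ or $h=\kappa\ge4$, and in both cases $g^2\le\sqrt N$. As $h\le\log N$, the bound on $t_u$ is $\Omega(\sqrt N/\log N)$, which is $\Omega(\Phi^c)$ for a small enough $c$. As $g\le N\le n^{1/6}$, the bound on $t_q$ is $\Omega(n^{1/3})$.

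The claim on ratio $2$ follows from $\Phi\le n(k+1)\le n^2$. For the last claim, take $\epsilon=1/(5\Phi)$. If $k=n^{o(1)}$, then $\Phi=n^{o(1)}$, so fast queries cost $n^{o(1)}$. \qed
\end{proof}

In two ranges of $k$, a direct choice of the parameters gives explicit exponents.

\begin{corollary}\label{cor:explicit}
As $n\to\infty$, every $2$-approximate algorithm for general metrics satisfies the following bounds.
\begin{enumerate}
\item If $(\log n)^{\omega(1)}\le k\le n^{o(1)}$, then $t_u+t_q\ge2^{(1-o(1))\sqrt{\log k\log n}}$.
\item If $k\ge13$ is constant, then $t_u+t_q=\Omega\bigl((\log n/\log\log n)^{\lfloor(k-10)/3\rfloor}\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\mu=kN$, which gives $t_u+t_q=\Omega(N/(g^2h))$. For the first bound, take $g=1$, $h=\lfloor\sqrt{\log n/\log k}\rfloor-2$ and $b=\lfloor(k-4)/h\rfloor-2$. Then $h\to\infty$, $b=k^{1-o(1)}$, and $2M=2kN^{h+2}\le k^{(h+2)^2}\le n$. For the second bound, take $b=1$, $h=\lfloor(k-4)/3\rfloor$ and $g=\lfloor\log n/(2h^2\log\log n)\rfloor$. Then $N/g^2=g^{h-2}$, and $\log(2M)=(gh+2)h\log g+O(1)\le\log n$ for large $n$. \qed
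\end{proof}

\subsection{Accuracy fixed in advance}
With $N=\Theta(1/\epsilon)$, Theorem~\ref{thm:main} already shows that the update cost must be nearly linear in $1/\epsilon$. To gain a further factor of nearly $k$, we use many copies of the tree and hide which copy serves each point at $\zeta$. We have:

\begin{theorem}\label{thm:tuned}
Let $0<\epsilon\le1/10$ and $k\ge4\log(1/\epsilon)$, and let $\mu\ge k/\epsilon$ be an integer. On inputs with aspect ratio at most $3$ and at most $\mu(k/\epsilon)^{O(\log(1/\epsilon))}$ live points, every $(2+\epsilon)$-approximate algorithm has
\[
t_u=\Omega\Bigl(\frac{k}{\epsilon\log^2(1/\epsilon)}\Bigr)\qquad\mbox{or}\qquad t_q=\Omega(\mu).
\]
\end{theorem}
\begin{proof}
Let $b=2$, $g=1$, $h=\lfloor\log(1/(5\epsilon))\rfloor$ and $N=2^h$. Put $\gamma=\lfloor k/(4h+4)\rfloor\ge1$ and $K=\gamma^2N$, and redefine $M=\mu K^{h+1}$. We modify the construction of Section~\ref{sec:hard} as follows.
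\begin{itemize}
\item There are $\gamma$ copies of the tree, with $\delta=3$ between nodes of different copies, and a single node $\zeta$. Strings range over the alphabet $[K]$. A batch of level $\ell$ has $M/K^\ell$ points, split evenly among all the nodes of that level. There are no buckets, and every point has a type of its own.
\item For each point $p$ at $\zeta$ and each $s\in[N]$, we draw an independent uniform copy $j(p,s)\in[\gamma]$. The point $p$ is at distance $\rho(s)$ from the bulk points at leaf $s$ of copy $j(p,s)$, and at distance $3$ from those at leaf $s$ of the other copies.
\item The set $Y_{\tau,s}$ has $3h+1$ hubs for each copy. Its other elements, at least $\gamma(h+1)+2$ in number, are dummies. For a hub with leaf $s$ to be attached to a point $p$ at $\zeta$, we also require that it belong to copy $j(p,s)$. Two probes are at distance $\rho(s+\frac12)$ if they lie in the same set $Y_{\tau,s}$, and at distance $2$ otherwise.
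\item Needles $x_0,\ldots,x_h$ are chosen in each copy, and $z$ is chosen as before. The needle $m$ is uniform among the points of level $0$ that are not already needles. Rule (B1) is void, (B2) and (B3) apply to all copies, and (B4) applies only to the probes of $Y_{\tau,s}$.
\end{itemize}
As before, there are at most $2M$ live points, at most $2(h+3)M$ updates, and $MN/\mu$ queries. All positive distances lie in $[1,3]$.

A bulk point is attached to at most one hub of each set of probes, and the points attached to a hub with leaf $s'$ are within reference distance $\rho(s')$ of each other. Hence the proof of the triangle inequality in Lemma~\ref{lem:metric} applies, with ``in the same set of probes'' in place of ``with the same leaf and different indices''.

The conclusion of Lemma~\ref{lem:conflict} also holds. The hubs and the needles number at most $k$, so the two bounds on the optimal radius are unchanged. A valid answer in the reference metric again consists of the dummies and of one center for each part of each copy. If Case~1 holds in some copy, consider the needle $x_i$ that it selects there. The hubs and the bulk points of the other copies are at distance $3$ from $x_i$, and so are the live points at $\zeta$, by (B2). The remaining centers are handled as before. If Case~1 holds in no copy, the argument of Case~2 applies to $z$ and the centers of every copy.

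We now bound the probability that a reference run with $T$ expected evaluations meets a changed distance. A given point is one of the needles $x_i$ with probability at most $\gamma/M$, and a point carries at most two tags. So (B2) changes a given distance with probability at most $2\gamma/(MK)=2/(\gamma MN)$. The needle $m$ is uniform among $M$ points and independent of $(\tau,s)$. So (B4) changes a given distance with probability at most $1/(MKN)\le1/(\gamma MN)$.

For (B3), let $p$ be a point at $\zeta$. Say that an evaluation \emph{tests} $(p,s')$ if it compares $p$ with a bulk point at a copy of leaf $s'$, or with a hub with leaf $s'$. The test \emph{succeeds} if that point belongs to copy $j(p,s')$. An evaluation tests at most one pair, and the run depends on the values $j(\cdot,\cdot)$ only through the outcomes of the tests. After fewer than $\gamma/2$ tests of a pair, all unsuccessful, the next one succeeds with conditional probability at most $2/\gamma$. In expectation, at most $2T/\gamma$ pairs are tested $\gamma/2$ or more times. So the expected number of pairs with a successful test is at most $4T/\gamma$. Rule (B3) changes an evaluated distance only if $(z,s)$ is such a pair, and $(z,s)$ is uniform among $MN$ pairs, independently of the run.

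The total probability is thus at most $7T/(\gamma MN)$. As in Theorem~\ref{thm:main}, it must be at least $1/3$. Hence $t_u\ge\gamma N/(84(h+3))$ or $t_q\ge\gamma\mu/42$. The theorem follows from $\gamma=\Omega(k/h)$ and $N=\Omega(1/\epsilon)$. \qed
\end{proof}

For an algorithm with fast queries, taking $\mu$ to be a large enough constant power of $\lceil k/\epsilon\rceil$ excludes the second alternative. Then $\log n=O(\log^2(k/\epsilon))$, and the algorithm of \cite{Bateni23} meets the bound within a factor polylogarithmic in $k/\epsilon$.

\section{Dynamic maintenance of a 2-approximation}\label{sec:upper}
We now match Theorem~\ref{thm:general} with an algorithm that has no accuracy parameter. It treats all real guesses of the radius at once, by grouping them into intervals on which it makes the same choices. We assume that $k$ and the bound $n\ge2$ are known, and that distances can be evaluated and compared in constant time.

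\subsection{The data structure}
Fix an integer $\lambda\ge1$ and numbers $0<p_0\le p_1\le\cdots\le p_\lambda=1$ with $p_0\le1/n$. On insertion, a point draws an independent \emph{rank} in $[\lambda]$, which is at most $i$ with probability $p_i$, for each $i\in[\lambda]$.

The structure is a tree of depth $\lambda$. Each node $u$ stores a set $C_u\subseteq S$ of at most $k+1$ centers and a nonempty interval $J_u=[\alpha_u,\beta_u)$. The node is \emph{full} if $|C_u|=k+1$, and \emph{regular} otherwise. A regular node also stores its \emph{residual set}
\[
R_u=\{x\in S:\dist(x,C_u)>\alpha_u\},
\]
together with the values $\dist(x,C_u)$, in a balanced search tree ordered by identifier. The root has no centers, interval $[0,\infty)$ and residual set $S$. The leaves are the full nodes and the nodes of depth $\lambda$.

A regular node $u$ of depth $i-1<\lambda$ is \emph{expanded} as follows. Let $P$ be the set of points of rank $i$ in $R_u$. For $j=1,2,\ldots$, select a new point $c_j\in P$ that maximizes
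\[
d_j=\dist(c_j,\,C_u\cup\{c_1,\ldots,c_{j-1}\}),
\]
breaking ties by identifier. Stop after $t=\min\{|P|,\,k+1-|C_u|\}$ steps. Set $d_0=\infty$ and $d_{t+1}=0$, so that $d_0\ge d_1\ge\cdots\ge d_{t+1}$. For each $0\le j\le t$ such that $J_u\cap[d_{j+1},d_j)$ is nonempty, create a child with this interval and with centers $C_u\cup\{c_1,\ldots,c_j\}$. The residual set of a regular child is a subset of $R_u$ and is found by one scan. So the expansion takes $O(k(|R_u|+k))$ time.

\begin{lemma}\label{lem:correct}
Let $S\ne\emptyset$. The tree has a regular leaf. If $u$ is the regular leaf with the least $\alpha_u$, then $r_{C_u}(S)\le2r_k^*(S)$.
\end{lemma}
\begin{proof}
Two properties follow by induction on the depth. First, the points of $C_v$ are at pairwise distance at least $\beta_v$, for every node $v$. Indeed, the child with index $j$ has $\beta_v\le d_j$, and its interval is contained in that of its parent. Second, if $v$ is regular and has depth $i$, then $R_v$ contains no point of rank at most $i$. Indeed, if $v$ is the child with index $j<t$, every point of $P$ is within $d_{j+1}\le\alpha_v$ of $C_v$. If $j=t$ and $v$ is regular, then $P\subseteq C_v$. In particular, a regular leaf $v$ has $R_v=\emptyset$, that is, $r_{C_v}(S)\le\alpha_v$.

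The intervals of the leaves partition $[0,\infty)$. The leaf with the unbounded interval has at most one center, so it is regular. If $\alpha_u=0$, then $C_u$ has radius $0$. Otherwise, the leaf $v$ with $\beta_v=\alpha_u$ is full. Two of its $k+1$ centers lie in the same optimal cluster, and therefore $2r^*_k(S)\ge\beta_v=\alpha_u\ge r_{C_u}(S)$. \qed
\end{proof}

\subsection{Insertion and deletion}
The centers and intervals of the nodes of depth less than $i$ depend only on the points of rank less than $i$. So a point $q$ of rank $i$ is inserted or deleted in three steps.
\begin{enumerate}
\item At every regular node $u$ of depth less than $i$, update the membership of $q$ in $R_u$. This takes $O(k+\log n)$ time per node.
\item Discard all nodes of depth at least $i$, and rebuild them by expansions.
\item Traverse the tree to find the leaf of Lemma~\ref{lem:correct}. Queries return its centers.
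\end{enumerate}
We have:

\begin{theorem}\label{thm:upper}
Given $k$ and $n$, the above algorithm always maintains a $2$-approximate solution, in any metric, and reports it in $O(k)$ time. For suitable parameters, the expected time of each update against an oblivious adversary is
\[
O\Bigl(\min\Bigl\{\,k\,\Phi(n,k)\log^2n,\;\; k^3\,2^{\sqrt{2\log(k+1)\log n}}\log^{3/2}n\Bigr\}\Bigr).
\]
\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{lem:correct}. A regular node of depth $j$ is determined by the numbers of centers added along its path, which are $j$ nonnegative integers with sum at most $k$. So there are at most $V_j=\binom{k+j}{j}$ such nodes, and each has at most $k+2$ children.

Fix an update of a point $q$, and let $S'$ be the set of the other live points. Let $\mathcal F$ be the family of the sets $\{x\in S':\dist(x,C)>\alpha\}$, where $\alpha\ge0$ and $C\subseteq S'\cup\{q\}$ has at most $k$ points. This family does not depend on the ranks, and $|\mathcal F|\le(n+1)^{k+1}$. Let $W_j$ be the largest size of a member of $\mathcal F$ that contains no point of rank at most $j$. By the proof of Lemma~\ref{lem:correct}, every regular node $u$ of depth $j$ has $|R_u|\le W_j+1$, both before and after the update.

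For $j\ge1$, a fixed set of more than $(k+3)\ln(n+1)/p_j$ points contains no point of rank at most $j$ with probability at most $(n+1)^{-(k+3)}$. Since $W_j\le n$, a union bound gives
\[
\mathbb E[W_j]=O(k\log n/p_j).
\]
This also holds for $j=0$, because $p_0\le1/n$.

The children of the nodes of depth $j$ are discarded and rebuilt only if $q$ has rank at most $j+1$. This event has probability $p_{j+1}$ and is independent of $W_j$. The expected update time is therefore
\[
O\Bigl(\sum_{j=0}^{\lambda-1}V_j\bigl(k+\log n+p_{j+1}\,k\,(\mathbb E[W_j]+k)\bigr)\Bigr)
=O\Bigl(k^2\log n\sum_{j=0}^{\lambda-1}V_j\,\frac{p_{j+1}}{p_j}\Bigr).
\]

For the first bound, choose $\lambda\le\lceil\log n\rceil$ with $n^{1/\lambda}V_\lambda\le2\Phi$. Such a value exists because $n^{1/\lceil\log n\rceil}\le2$ and $V_\lambda$ is increasing. Set $p_j=n^{j/\lambda-1}$. Since $\sum_{j<\lambda}V_j=\lambda V_\lambda/(k+1)$, the time is $O(k\,\Phi\log^2n)$.

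For the second bound, let $\lambda$ be the least integer with $(k+1)^{\lambda(\lambda+1)/2}\ge n$, and set $p_j=p_{j+1}/(k+1)^{\lambda-j}$ for $j<\lambda$. Then $p_0\le1/n$. Since $V_j\le(k+1)^j$, the last sum is at most $\lambda(k+1)^\lambda$. The bound follows from $\lambda\le1+\sqrt{2\log n/\log(k+1)}$. \qed
\end{proof}

Since $\Phi>k$ and $\Phi=\Omega(\log n/\log\log n)$, the first bound is $\Phi^{O(1)}$. For constant $k$, it is $O(\log^{k+2}n)$. For $(\log n)^{\omega(1)}\le k\le n^{o(1)}$, the second bound is $2^{(\sqrt2+o(1))\sqrt{\log k\log n}}$. These are the counterparts of Theorem~\ref{thm:general} and Corollary~\ref{cor:explicit}.

\section{Conclusions}\label{sec:concl}
In the distance-oracle model, postponing the choice of the accuracy to query time has an inherent cost. For query times like those of \cite{PPP23}, this cost is exponential in the doubling dimension. In general metrics, with fast queries and $20\le k\le n^{o(1)}$, it is polynomially related to the cost of maintaining ratio exactly $2$, and both are $\Phi(n,k)^{\Theta(1)}$.

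We have not determined the constants in the exponents. In particular, a gap between $1$ and $\sqrt2$ remains in the coefficient of $\sqrt{\log k\log n}$. Our lower bounds use deletions and specially constructed metrics, so they do not settle the insertion-only case or the case of Euclidean points given by coordinates. Finally, the running time of our algorithm relies on an oblivious adversary.

\end{document}
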